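\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage{float}
\usepackage[boxed,noend]{algorithm2e}
\SetKwInput{Input}{Input}
\SetKw{KwReject}{reject}
\SetKw{KwReturn}{return}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{observation}{Observation}
\newenvironment{pf}[1][]{\noindent\textbf{Proof\/}#1\/. }{$\Box$ \vspace{1mm}}

\newcommand{\rela}{\mathbf{A}}
\newcommand{\relb}{\mathbf{B}}
\newcommand{\relt}{\mathbf{T}}
\newcommand{\pow}{\wp}
\newcommand{\csp}{\mathsf{CSP}}
\newcommand{\dom}{\mathrm{Dom}}
\newcommand{\tup}[1]{\overline{#1}}
\newcommand{\gen}[1]{\langle #1 \rangle}

\begin{document}

\title{Preprocessing for Look-Ahead:\\ Singleton Arc Consistency or an Exponential Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
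\maketitle

\begin{abstract}
\begin{quote}
Look-ahead arc consistency assigns variables one at a time, in any order, choosing any value that passes an arc consistency check. We ask for which finite constraint languages it can be made to succeed on all satisfiable instances by first adding redundant constraints, given as tables or clauses. We prove an all-or-nothing answer. Either a single initial run of singleton arc consistency always suffices, or some instances of size $m$ need added constraints of total size $2^{m^{\Omega(1)}}$. The lower bound is unconditional, and holds even if $m^{2-\epsilon}$ auxiliary variables over the same domain are allowed, for any fixed $\epsilon>0$. We characterize the languages of the first kind by a decidable homomorphism condition and by totally symmetric polynomials. They include all languages with a near-unanimity polymorphism, and they form a class incomparable with the one solved by peek arc consistency.
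\end{quote}
\end{abstract}

\section{Introduction}

\subsection{Background}

For a fixed finite structure $\relb$, called the \emph{constraint language}, the problem $\csp(\relb)$ asks whether a given structure $\rela$ has a homomorphism to $\relb$. Constraint solvers commonly attack such problems in two phases. The first phase strengthens the instance without changing its solutions, for example by deleting values or adding implied constraints. The second assigns variables one after another and uses arc consistency (AC) to filter the choices. Ideally, the second phase never has to undo a choice.

The second phase, taken alone and without backtracking, is the \emph{look-ahead arc consistency} (LAAC) algorithm of Chen and Dalmau~\cite{CD}. Chen, Dalmau and Gru{\ss}ien~\cite{CDG} compared it with AC, peek arc consistency (PAC)~\cite{BC} and singleton arc consistency (SAC)~\cite{DB}. They showed that, on languages with all constants, AC, LAAC, PAC and SAC form a strictly increasing hierarchy, and that SAC solves every language with a majority polymorphism. Kozik~\cite{Kozik} later proved that SAC solves every language of bounded width.

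That comparison treats LAAC and SAC as competitors, but they fit naturally into the two phases of one solver. This suggests two questions. For which languages does LAAC succeed after one run of SAC? And how many more languages could be handled by a better first phase?

Some special cases of the second question are understood. With a near-unanimity polymorphism, polynomially many implied constraints of bounded arity make an instance globally consistent~\cite{FV,JCC}. In knowledge compilation, the property that LAAC needs is called \emph{unit refutation completeness}~\cite{delVal}. Ku\v{c}era and Savick\'y~\cite{KS} constructed q-Horn formulas that need exponentially many added clauses to acquire it, and showed that auxiliary variables bring the cost for q-Horn formulas down to a polynomial. Bessiere et al.~\cite{BKNW} obtained lower bounds for particular global constraints by relating propagation to monotone circuits. Constraint languages have been classified for other compilation targets, such as decomposable circuits and decision diagrams~\cite{BMW}.

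\subsection{Contributions}

We study the algorithm SAC+LAAC, which runs SAC once and then runs LAAC on the values that remain (Section~\ref{sect:algorithms}). Our main result is that, for a finite language over a finite domain, no first phase of moderate size handles more languages. If SAC+LAAC can get stuck on even one satisfiable instance, then there are satisfiable instances of size $m$ on which LAAC can get stuck whatever tables and clauses are added, unless their total size is $2^{m^{\Omega(1)}}$. The time spent finding the added constraints is unrestricted, and they may use $m^{2-\epsilon}$ auxiliary variables. The exponent $2$ is optimal: quadratically many auxiliary variables and clauses suffice whenever the language, with constants added, has bounded width.

We also answer the first question, by a single finite homomorphism condition and by an algebraic condition. AC is characterized by totally symmetric \emph{polymorphisms}~\cite{DP}. We show that SAC+LAAC is characterized by idempotent totally symmetric \emph{polynomials} on all invariant relations. We then place the algorithm in the hierarchy of~\cite{CDG}: it lies strictly between LAAC and SAC, and is incomparable with PAC (Section~\ref{sect:comparison}).

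The proofs are in Sections~\ref{sect:upper} and~\ref{sect:lower}. The central step shows that any failure of SAC+LAAC yields constraints that can be switched on by assigning other variables, and whose inconsistency is then invisible to AC. The formulas of~\cite{KS} are an example of this phenomenon; we show that it is the only obstacle. To turn it into a lower bound, we adapt the approximation method~\cite{Razborov,AB} in the form used for lifting theorems~\cite{GGKS,LMMPZ}. One case of the argument concerns linear equations, for which exponential monotone lower bounds are already known~\cite{GKRS}.

\section{Preliminaries}

\paragraph{Structures.}
Throughout, $\relb$ is a fixed structure with finite universe $B$ and finite signature; hidden constants may depend on it. We write $\relb^c$ for its expansion by all one-element unary relations, and $[n]$ for $\{1,\ldots,n\}$. In an instance $(\rela,\relb)$, the elements of $A$ are \emph{variables} and the homomorphisms $\rela\to\relb$ are \emph{solutions}. The \emph{size} of the instance is the number of elements and tuples of $\rela$.

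A relation on a set $S$ is \emph{subdirect} if each of its unary projections is $S$. We compose binary relations from left to right, and write $Z+T=\{y \mid (x,y)\in T \text{ for some } x\in Z\}$.

\paragraph{Algebras.}
A \emph{polymorphism} is a homomorphism $f:\relb^n\to\relb$. It is \emph{idempotent} if $f(x,\ldots,x)=x$ for all $x$. We regard $B$ as an algebra whose operations are the idempotent polymorphisms. Subalgebras and invariant relations refer to this algebra, and $\gen{X}$ is the subalgebra generated by $X$. A \emph{factor} is a quotient of a nonempty subalgebra by a congruence. Every idempotent polymorphism acts on every factor.

A \emph{polynomial} of an invariant relation $Q$ is an operation on $Q$ of the form $\tup{x}\mapsto f(\tup{x},\tup{q})$, where $f$ is an idempotent polymorphism, applied coordinatewise, and $\tup{q}$ is a fixed sequence of tuples of $Q$. An operation is \emph{totally symmetric} if its value depends only on the set of its arguments.

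A factor is \emph{affine} if it has at least two elements and carries an abelian group structure for which every operation has the form $\sum_i e_i(x_i)$, with the $e_i$ group endomorphisms. If there is no affine factor, then the algebra generates a congruence meet-semidistributive variety. In that case each factor is a Taylor algebra, and each finite set of invariant relations on a factor has bounded width~\cite{Valeriote,BK}. A subalgebra $Z$ of an algebra is \emph{$3$-absorbing} via a ternary term operation $\mu$ if $\mu$ takes a value in $Z$ whenever at least two of its arguments are in $Z$. We use two further results.

\begin{theorem}[{\cite[Corollary 4.5]{BBBKZ}}]\label{thm:absorption}
Suppose that a finite idempotent Taylor algebra $S$ has a subdirect invariant relation $T\subsetneq S^2$ that is connected as a bipartite graph. Then $S$ has a proper nonempty $3$-absorbing subalgebra.
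\end{theorem}

\begin{theorem}[{\cite[Theorem 3.3]{Kozik}}]\label{thm:kozik}
If $\csp(\relb^c)$ has bounded width, then SAC solves it. If there is no affine factor, then every subdirect invariant relation $R$ on a factor, all of whose binary projections are reflexive, contains a constant tuple.
\end{theorem}

The second statement is Kozik's theorem applied to the instance $R(x_1,\ldots,x_r)\wedge x_1=\cdots=x_r$. It meets his consistency condition because every closed path in it can be realized by any constant value.

\paragraph{Consistency.}
The structure $\pow(\relb)$ has the nonempty subsets of $B$ as elements. Its relation $R^{\pow(\relb)}$ consists of the tuples $(\pi_1Q,\ldots,\pi_rQ)$ of projections of nonempty sets $Q\subseteq R^{\relb}$. These relations are closed under coordinatewise union.

Let $s$ assign a subset of $B$ to each variable, and let $\varphi$ be a partial assignment, that is, a partial mapping from $A$ to $B$. We say that $\varphi$ \emph{passes inside $s$} if some homomorphism $h:\rela\to\pow(\relb)$ satisfies $h(a)\subseteq s(a)$ for all $a$ and $h(a)=\{\varphi(a)\}$ for $a\in\dom(\varphi)$. This holds exactly when AC does not reject after $s$ and $\varphi$ are imposed.

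A \emph{tree} is a finite structure whose incidence multigraph is a tree. The following facts are standard~\cite{FV}.
\begin{itemize}
\item[(T1)] The assignment $\varphi$ passes inside $s$ if and only if, for every tree $\relt$ and homomorphism $\pi:\relt\to\rela$, some homomorphism $g:\relt\to\relb$ \emph{respects} $s$ and $\varphi$. This means that $g(x)\in s(\pi(x))$ for all $x$, and $g(x)=\varphi(\pi(x))$ whenever the right side is defined.
\item[(T2)] Given such $\relt$ and $\pi$, a homomorphism $h:\rela\to\pow(\relb)$, an element $x$ of $\relt$ and $b\in h(\pi(x))$, some homomorphism $g:\relt\to\relb$ has $g(x)=b$ and $g(y)\in h(\pi(y))$ for all $y$.
\end{itemize}

SAC computes the largest mapping $s$ such that $a\mapsto b$ passes inside $s$ for all $a\in A$ and $b\in s(a)$. It rejects if some $s(a)$ is empty. PAC rejects unless, for every $a$, some homomorphism $\rela\to\pow(\relb)$ sends $a$ to a singleton. Either algorithm \emph{solves} $\csp(\relb)$ if it rejects all unsatisfiable instances.

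We take two facts from~\cite[Section 5.2]{CDG}, applied to $\relb^c$. If $h:\rela\to\pow(\relb)$ is a homomorphism, then so is $a\mapsto\gen{h(a)}$. Also, replacing each $s(a)$ by $\gen{s(a)}$ preserves the condition checked by SAC, so the sets computed by SAC are subalgebras.

\section{Algorithms}\label{sect:algorithms}

In this section we define the combined algorithm and the general kind of preprocessing with which it is compared. We then state the main theorems.

\subsection{Look-Ahead after Singleton Arc Consistency}

\begin{algorithm}[H]
{\bfseries SAC+LAAC}\\
\Input{an instance $(\rela,\relb)$}
\BlankLine
\hrule
\BlankLine
run SAC, obtaining $s$; \KwReject if SAC rejects\;
let $\varphi$ be the empty assignment\;
\While{$\dom(\varphi)\neq A$}{
  pick any $a\in A\setminus\dom(\varphi)$\;
  let $C$ be the set of all $b$ such that $\varphi\cup\{a\mapsto b\}$ passes inside $s$\;
  \If{$C=\emptyset$}{\KwReturn ``?''\;}
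  pick any $b\in C$ and set $\varphi(a):=b$\;
}
\KwReturn $\varphi$\;
\end{algorithm}

A total assignment that passes is a solution, so any assignment returned is a solution. LAAC is the same algorithm with the first line replaced by setting $s(a)=B$ for all $a$.

\begin{definition}
We say that SAC+LAAC (or LAAC) \emph{solves} $\csp(\relb)$ if, on every satisfiable instance, every execution returns a solution.
\end{definition}

\subsection{Look-Ahead after Arbitrary Preprocessing}

An \emph{extension} of an instance is obtained by adding \emph{auxiliary variables}, ranging over $B$, and new constraints, in such a way that every original solution still extends to a solution. The new constraints need not belong to the language and may have any arity. Each is either a \emph{table} listing its allowed tuples, or a \emph{clause} $x_1\in C_1\vee\cdots\vee x_j\in C_j$ on distinct variables, with $C_i\subseteq B$. The \emph{size} of the extension is the size of the instance plus the number of added variables, constraints, table entries and literals.

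\begin{definition}
An extension is a \emph{repair} if AC, run on the extension, rejects every partial assignment to $A$ that does not extend to a solution.
\end{definition}

For a satisfiable instance, an extension is a repair exactly when every execution of LAAC on it, assigning the variables of $A$, succeeds. Indeed, in a repair the current assignment always extends to a solution. Conversely, any partial assignment that AC does not reject occurs in some execution. In particular, if SAC+LAAC solves $\csp(\relb)$, then the unary clauses $a\in s(a)$ form a repair of linear size.

\subsection{Characterization}

\begin{definition}
An \emph{$n$-selector} is a homomorphism $l:\pow(\relb)\times\relb^n\to\pow(\relb)$ such that, for all arguments,
\begin{itemize}
\item[(L1)] $l(\{b\},\tup{y})=\{b\}$;
\item[(L2)] $l(X,\tup{y})\subseteq\gen{X\cup\{y_1,\ldots,y_n\}}$;
\item[(L3)] $l(X,\tup{y})$ is a singleton if $X\subseteq\{y_1,\ldots,y_n\}$.
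\end{itemize}
\end{definition}

For comparison, LAAC solves $\csp(\relb)$ if and only if there is a homomorphism $l:\pow(\relb)\times\relb\to\relb$ with $l(\{b\},y)=b$ for all $b,y$~\cite{CD}. The same identity motivates the next definition.

\begin{definition}
A polymorphism $f(\tup{x};\tup{y})$, with at least one \emph{main argument} in $\tup{x}$ and any number of \emph{guides} in $\tup{y}$, is \emph{guided} if $f(x,\ldots,x;\tup{y})=x$ for all $x$ and $\tup{y}$ over $B$.

Let $S$ be a factor. A relation $R\subseteq S^r$ is \emph{steady} if every guided polymorphism returns a tuple of $R$ when its main arguments are tuples of $R$ and its guides are constant tuples of $S^r$. A factor $S$ with $|S|\geq2$ is \emph{reducible} if it has a proper nonempty subalgebra $F$ such that every subdirect steady relation $R\subseteq S^r$, for every $r\geq1$, meets $F^r$. Otherwise it is \emph{irreducible}.
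\end{definition}

\begin{theorem}\label{thm:main}
Let $\relb$ be a finite structure with finite signature. The following are equivalent.
\begin{enumerate}
\item SAC+LAAC solves $\csp(\relb)$.
\item There is a $|B|$-selector.
\item Every nonempty invariant relation has idempotent totally symmetric polynomials of all arities.
\item Every subalgebra with at least two elements is reducible.
\item For some $\epsilon>0$, the satisfiable instances of size at most $m$ have repairs of size $2^{m^{o(1)}}$ with $O(m^{2-\epsilon})$ auxiliary variables.
\end{enumerate}
When these conditions hold, SAC+LAAC never returns ``?'' on any instance.
\end{theorem}

Condition 2 concerns mappings between two finite structures, so the conditions are decidable. The implication from 5 to 4 is a consequence of the following lower bound.

\begin{theorem}\label{thm:lower}
Suppose that some subalgebra is irreducible. For every $\epsilon>0$ there is $\delta>0$ such that, for all sufficiently large $m$, there is a satisfiable instance of size at most $m$ each of whose repairs has at least $m^{2-\epsilon}$ auxiliary variables or size at least $2^{m^\delta}$.
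\end{theorem}

\section{Strength Comparison}\label{sect:comparison}

Before proving Theorem~\ref{thm:main}, we use it to compare SAC+LAAC with the other algorithms.

\begin{prop}\label{prop:contain}
If LAAC solves $\csp(\relb)$, or if $\relb$ has a near-unanimity polymorphism, then SAC+LAAC solves $\csp(\relb)$. If SAC+LAAC solves $\csp(\relb)$, then so does SAC.
\end{prop}

\begin{pf}
If LAAC solves $\csp(\relb)$, then each satisfiable instance is its own repair. With a near-unanimity polymorphism of arity $k+1$, a partial assignment extends to a solution as soon as all its restrictions to at most $k$ variables do~\cite{BP}. Forbidding each non-extendable assignment to at most $k$ variables by a clause thus gives a repair of polynomial size. In both cases condition 5 holds. The last claim follows because SAC+LAAC returns a solution whenever SAC does not reject.
\end{pf}

The near-unanimity case is closely related to the arguments with ideals in~\cite{CDG} and with absorption in~\cite{Kozik}. Here it needs no analysis of the algorithm, since any small repair will do.

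\begin{prop}
There is a structure with all constants that is solved by SAC+LAAC but by neither PAC nor LAAC.
\end{prop}

\begin{pf}
Take the universe $\{0,1,2,3\}$ with all constants and the relations
$$\{0,1,2,3\}^2\setminus\{(0,0)\}\qquad\text{and}\qquad\{(0,0),(1,2),(2,3),(3,1)\}.$$
By~\cite[Section 4]{CDG}, it is not solved by PAC, and hence not by LAAC. Let $\mu(x,y,z)$ be the repeated argument if there is one, and the first nonzero argument otherwise. This majority operation commutes with the permutation given by the second relation. It returns $0$ only if at least two arguments are $0$, so it preserves the first relation as well. Proposition~\ref{prop:contain} applies.
\end{pf}

\begin{prop}
There is a structure with all constants that is solved by PAC, and hence by SAC, but not by SAC+LAAC.
\end{prop}

\begin{pf}
Take the universe $\mathbb{Z}_3$ with all constants and the relations
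$$C=\{(x,x+1)\mid x\in\mathbb{Z}_3\},\qquad W=\{(0,y,y)\mid y\in\mathbb{Z}_3\}\cup(\{1\}\times\mathbb{Z}_3^2).$$
Apply a guided polymorphism $f$ to main arguments $(0,a_i,a_i)$ and guides $(1,u_j,u'_j)$. The result lies in $W$ and begins with $0$, so $f(\tup{a};\tup{u})=f(\tup{a};\tup{u'})$. Thus $f$ ignores its guides, and every invariant relation is steady. The invariant relation $\{(x,x+1,x+2)\mid x\in\mathbb{Z}_3\}$ is subdirect and avoids $F^3$ for every proper subset $F$. So condition 4 fails.

Now suppose that PAC does not reject $(\rela,\relb)$, and let $h:\rela\to\pow(\relb)$ be the largest homomorphism. Call a variable $a$ \emph{full} if $h(a)=\mathbb{Z}_3$. If $h(a)$ is $\{b\}$ or $\{b-1,b\}$, give $a$ the value $b$. This satisfies the constants and every constraint $W(x,y,z)$ with $1\in h(x)$.

Each remaining constraint is either $C(y,z)$, or $W(x,y,z)$ with $h(x)=\{0\}$. It relates $y$ and $z$ by a translation that maps $h(y)$ onto $h(z)$. Hence it is already satisfied unless both $y$ and $z$ are full. Consider a connected component of full variables under these constraints. Some homomorphism $h':\rela\to\pow(\relb)$, necessarily contained in $h$, is a singleton at one of its variables, and therefore at all of them. Using these values on each component completes a solution.
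\end{pf}

\section{Backtrack-free search via singleton arc consistency}\label{sect:upper}

In this section we derive Theorem~\ref{thm:main} from Theorem~\ref{thm:lower}. We begin by showing that reducibility lets us assign one more variable.

\begin{lemma}\label{le:step}
Assume condition 4. Let $s$ assign a subalgebra to each variable, let $\varphi$ pass inside $s$, and let $v\notin\dom(\varphi)$. Suppose that $v\mapsto u$ passes inside $s$ for every $u\in s(v)$. Then $\varphi\cup\{v\mapsto b\}$ passes inside $s$ for some $b$.
\end{lemma}

\begin{pf}
For $S\subseteq s(v)$, let $s_S$ be $s$ with $s(v)$ replaced by $S$. Choose a minimal subalgebra $S\subseteq s(v)$ such that $\varphi$ passes inside $s_S$, and let $h$ be a witness. Replacing each $h(a)$ by $\gen{h(a)}$, we may assume that $h(v)=S$. It suffices to show that $|S|=1$. Suppose otherwise, and let $F$ witness the reducibility of $S$. We show that $\varphi$ passes inside $s_F$, contradicting minimality.

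Let $\pi:\relt\to\rela$ be a homomorphism from a tree, and let $x_1,\ldots,x_r$ be the preimages of $v$. By (T1), we need a homomorphism $\relt\to\relb$ respecting $s_F$ and $\varphi$. This is immediate if $r=0$. Otherwise let $R\subseteq S^r$ consist of the tuples $(g(x_1),\ldots,g(x_r))$, where $g:\relt\to\relb$ respects $s_S$ and $\varphi$. By (T2), $R$ is subdirect.

For each $u\in S$, fact (T1) gives a homomorphism $g_u:\relt\to\relb$ that respects $s_S$ and sends every $x_i$ to $u$. Apply a guided polymorphism pointwise, taking homomorphisms that respect $s_S$ and $\varphi$ as main arguments, and homomorphisms $g_u$ as guides. The result respects $s_S$, because its sets are subalgebras. It respects $\varphi$, because the main arguments agree wherever $\varphi$ prescribes a value. Thus $R$ is steady, and so it meets $F^r$, as required.
\end{pf}

\begin{lemma}\label{le:selector}
If condition 4 holds, then there is an $n$-selector for every $n\geq1$.
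\end{lemma}

\begin{pf}
Let $\rela=\pow(\relb)\times\relb^n$ and $s(X,\tup{y})=\gen{X\cup\{y_1,\ldots,y_n\}}$. Let $\varphi$ send each $(\{b\},\tup{y})$ to $b$. The first projection shows that $\varphi$ passes inside $s$.

Consider $v=(X,\tup{y})$ with $X\subseteq\{y_1,\ldots,y_n\}$. Each $u\in s(v)$ equals $g(\tup{y})$ for an idempotent polymorphism $g$. The homomorphism $(X',\tup{y'})\mapsto\{g(\tup{y'})\}$ shows that $v\mapsto u$ passes inside $s$. By Lemma~\ref{le:step}, we can extend $\varphi$ to all such $v$, one at a time, so that it still passes inside $s$. Any homomorphism witnessing this is an $n$-selector.
\end{pf}

\begin{lemma}\label{le:correct}
If there is a $|B|$-selector, then SAC+LAAC never returns ``?''.
\end{lemma}

\begin{pf}
Let $l$ be an $n$-selector with $n=|B|$, and suppose that SAC computes $s$ without rejecting. The empty assignment passes inside $s$. Suppose that $\varphi$ passes inside $s$ via $h$, and that $v$ is the next variable picked. Write $h(v)=\{u_1,\ldots,u_n\}$, allowing repetitions, and let $h_j$ witness that $v\mapsto u_j$ passes inside $s$. Define
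$$h'(a)=\bigcup\{\,l(h(a),\tup{y})\mid\tup{y}\in h_1(a)\times\cdots\times h_n(a)\,\}.$$

To see that $h'$ is a homomorphism, let $(a_1,\ldots,a_r)\in R^{\rela}$. For each $j$, choose $Q_j\subseteq R^{\relb}$ with projections $h_j(a_1),\ldots,h_j(a_r)$. Applying $l$ to $(h(a_1),\ldots,h(a_r))$ and one tuple from each $Q_j$ gives a tuple of $R^{\pow(\relb)}$. The coordinatewise union of all tuples so obtained is $(h'(a_1),\ldots,h'(a_r))$.

By (L2), $h'(a)\subseteq s(a)$ for all $a$, since $s(a)$ is a subalgebra. By (L1), $h'$ agrees with $h$ on $\dom(\varphi)$. By (L3), the set $h'(v)=l(h(v),\tup{u})$ is a singleton. Hence some value is available for $v$.
\end{pf}

\begin{lemma}\label{le:poly}
If there is an $n$-selector for every $n\geq1$, then condition 3 holds. Condition 3 implies that every satisfiable instance has a repair consisting of one unary clause per variable.
\end{lemma}

\begin{pf}
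Let $l_n$ be an $n$-selector for each $n$. Let $Q=\{q_1,\ldots,q_n\}$ be invariant and let $k\geq1$. List the idempotent polymorphisms of arity $k+n$ as $g_1,\ldots,g_{n'}$. The mapping
$$(\tup{x},\tup{y})\mapsto l_{n'}\big(\,l_n(\{x_1,\ldots,x_k\},\tup{y}),\ g_1(\tup{x},\tup{y}),\ldots,g_{n'}(\tup{x},\tup{y})\big)$$
is a homomorphism $\relb^{k+n}\to\pow(\relb)$. By (L2) for $l_n$ and (L3) for $l_{n'}$, its values are singletons. It therefore defines a polymorphism $f(\tup{x};\tup{y})$, which is guided by (L1).

If each $x_i$ occurs in $\tup{y}$, then $\{f(\tup{x};\tup{y})\}=l_n(\{x_1,\ldots,x_k\},\tup{y})$ by (L3) and (L1). This is the case in every coordinate when we evaluate $\tup{x}\mapsto f(\tup{x};q_1,\ldots,q_n)$ on tuples of $Q$. So this polynomial is idempotent and totally symmetric.

For the second claim, let $Q\subseteq B^A$ be the set of solutions and $s(a)$ its projection onto $a$. Take $k$ at least $|B|$ and at least the size of each relation of $\relb$. Let $\tup{x}\mapsto f(\tup{x},\tup{q})$ be a $k$-ary idempotent totally symmetric polynomial of $Q$. It induces an idempotent totally symmetric operation $p_a$ on each $s(a)$.

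Suppose that $\varphi$ passes inside $s$ via $h$. Let $g(a)$ be the value of $p_a$ on any sequence whose set of entries is $h(a)$. Then $g$ extends $\varphi$. For $(a_1,\ldots,a_r)\in R^{\rela}$, choose $k$ tuples of $R^{\relb}$ whose projections are $h(a_1),\ldots,h(a_r)$. Applying $f$ to these tuples and to the restrictions of the solutions $\tup{q}$ gives $(g(a_1),\ldots,g(a_r))\in R^{\relb}$. Thus $g$ is a solution, and the clauses $a\in s(a)$ form a repair.
\end{pf}

\begin{pf}[ (Theorem~\ref{thm:main})]
By Lemmas~\ref{le:selector} and~\ref{le:poly}, condition 4 implies conditions 2 and 3. By Lemma~\ref{le:correct}, condition 2 implies condition 1 and the final assertion. Each of conditions 1 and 3 gives repairs of linear size without auxiliary variables, and so implies condition 5. Condition 5 implies condition 4 by Theorem~\ref{thm:lower}, applied with $\epsilon/2$.
\end{pf}

\section{Lower bounds via switchable relations}\label{sect:lower}

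We now prove Theorem~\ref{thm:lower}. We first find relations whose constraints can be switched on and off, then prove a general lower bound for such constraints, and finally apply it.

\subsection{Switchable relations}

\begin{definition}
A relation $R\subseteq S^r$ on a factor $S$ is \emph{switchable} if every guided polymorphism returns a tuple of $R$ when its main arguments are tuples of $R$ and its guides are arbitrary tuples of $S^r$.
\end{definition}

\begin{lemma}\label{le:gadget}
Let $S$ be a quotient of a subalgebra $S_0$, with $|S|\geq2$. Let $R\subseteq S^r$ be subdirect and switchable, with preimage $R_0\subseteq S_0^r$. There is an instance with distinct variables $x_1,\ldots,x_r$, and a partial assignment to its other variables, called the \emph{switch}, such that:
\begin{enumerate}
\item every tuple of $S_0^r$ is the value of $(x_1,\ldots,x_r)$ in some solution;
\item the values of $(x_1,\ldots,x_r)$ in solutions extending the switch are exactly the tuples of $R_0$.
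\end{enumerate}
\end{lemma}

\begin{pf}
Form a matrix whose first $n$ rows list $R_0$ and whose next $n'$ rows list $S_0^r$. The instance is $\relb^{n+n'}$, and $x_i$ is the $i$th column. The switch sends each element whose first $n$ entries all equal $b$ to $b$. The columns are distinct because all of $S_0^r$ is listed. They lie outside the domain of the switch because $R$ is subdirect.

The last $n'$ projections are solutions, which proves the first claim. The solutions extending the switch are exactly the guided polymorphisms with $n$ main arguments and $n'$ guides. By switchability, they send $(x_1,\ldots,x_r)$ into $R_0$. The first $n$ projections attain every tuple of $R_0$.
\end{pf}

The image of a subdirect steady relation in a quotient is subdirect and steady. So if a quotient of a subalgebra is reducible via $F$, then the subalgebra is reducible via the preimage of $F$. Consequently, an irreducible subalgebra has a simple irreducible quotient.

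The next lemma produces a configuration of the kind excluded by the weak consistency condition in~\cite[Section 3.15]{Brady}. Its use of strongly connected components follows the majority argument of~\cite{CDG}.

\begin{lemma}\label{le:twist}
Suppose that there is no affine factor, and let $S$ be a simple irreducible factor. There are disjoint nonempty sets $Z,Z'\subseteq S$ and subdirect steady binary relations $T,T'$ such that $Z+T=Z'$ and $Z'+T'=Z$.
\end{lemma}

\begin{pf}
Let $S^*$ be the algebra on $S$ with operations $\tup{x}\mapsto f(\tup{x};\tup{u})$, where $f$ is guided and $\tup{u}$ is a sequence over $S$. Its invariant relations are the steady relations. It is idempotent and includes the operations of $S$, so it is simple and Taylor. Let $\mathcal{T}$ be the set of subdirect steady binary relations. This set contains equality and is closed under composition and inverse.

Suppose first that $S^*$ has a proper nonempty subalgebra that is $3$-absorbing via $\mu$. Form a digraph on all such subalgebras, with an edge from $Z$ to $Z+T$ whenever $T\in\mathcal{T}$ and $Z+T\neq S$. Since $T$ is subdirect, $Z+T$ is indeed nonempty and $3$-absorbing via $\mu$. Choose $Z$ in a strongly connected component with no outgoing edges.

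By irreducibility, some subdirect steady $R\subseteq S^r$ avoids $Z^r$. Take $r$ minimal; clearly $r\geq2$. If $r\geq3$, then by minimality there is, for each $i\in[3]$, a tuple of $R$ whose entries outside coordinate $i$ lie in $Z$. Applying $\mu$ to these three tuples gives a tuple of $R\cap Z^r$, which is impossible. So $r=2$. Put $T=R$ and $Z'=Z+T$. Then $Z'$ is disjoint from $Z$, so it is a vertex, and it lies in the component of $Z$. Composing the relations on a path back to $Z$ gives $T'$.

Now suppose that $S^*$ has no such subalgebra. For $T\in\mathcal{T}$, the components of the bipartite graph of $T$ induce a congruence on its left side. If this congruence is $S^2$, then $T=S^2$ by Theorem~\ref{thm:absorption}. Otherwise it is equality, and $T$ is the graph of a permutation. If one of these permutations moves an element $a$, we take $Z=\{a\}$, $Z'=Z+T$ and $T'=T^{-1}$.

In the remaining case, all members of $\mathcal{T}$ are reflexive. For each $a\in S$, irreducibility gives a subdirect steady relation that omits $(a,\ldots,a)$. The Cartesian product of these relations is subdirect and steady, and contains no constant tuple. Its binary projections belong to $\mathcal{T}$, which contradicts Theorem~\ref{thm:kozik}.
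\end{pf}

\begin{lemma}\label{le:triple}
Under the hypotheses of Lemma~\ref{le:twist}, there are subdirect switchable relations $\Theta,\Omega\subseteq S^2$ and $R\subseteq S^r$ such that $\Theta\circ\Omega=\Omega$ and $R\cap F^r=\emptyset$, where $F=\{x\mid(x,x)\in\Omega\}$.
\end{lemma}

\begin{pf}
Take $Z,Z',T,T'$ from Lemma~\ref{le:twist}. For a steady binary relation $P$, let $P^+$ be the subalgebra of $S^2$ generated by $P$ and the diagonal.

\begin{observation}\label{obs:plus}
A guided polymorphism $f$ with main arguments in $P$ and guides in $P^+$ returns a pair in $P$.
\end{observation}

Indeed, write the $j$th guide as $g_j(\tup{p},\tup{c})$, where $\tup{p}$ lists $P$, the sequence $\tup{c}$ lists the diagonal, and $g_j$ is an idempotent polymorphism. The polymorphism
$$f'(\tup{x},\tup{x'};\tup{y})=f(\tup{x};g_1(\tup{x'},\tup{y}),g_2(\tup{x'},\tup{y}),\ldots)$$
is guided, and steadiness of $P$ applied to $f'$ gives the observation.

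The relation $(T^+\circ T'^+)^{|S|}$ is an invariant preorder containing $T$ and $T'$. Its symmetric part is a congruence, so the preorder is either a partial order or $S^2$. Every element of $Z\cup Z'$ has a different element of $Z\cup Z'$ above it, which is impossible in a finite partial order. Hence the preorder is $S^2$.

Choose $e\geq|S|$ such that $\Theta=(T\circ T')^e$ satisfies $\Theta\circ\Theta=\Theta$. Each pair in $\Theta$ is joined by a path of length $2e$ alternating between $T$ and $T'$. Each pair in $S^2$ is joined by a path of the same length alternating between $T^+$ and $T'^+$. Applying Observation~\ref{obs:plus} at each step of such paths shows that $\Theta$ is switchable.

Put $\Omega=\Theta\circ T$, so that $\Theta\circ\Omega=\Omega$. This relation is switchable too: use the guides of the last coordinate also at the intermediate element, and apply switchability of $\Theta$ and steadiness of $T$. Both $\Theta$ and $\Omega$ are subdirect.

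We have $Z+\Theta=Z$ and $Z+\Omega=Z'$. Hence $F$ is disjoint from $Z$, and so is the invariant set $F'=F+\Theta^{-1}$. By irreducibility, some subdirect steady $R'\subseteq S^r$ avoids $(F')^r$; if $F'$ is empty, take $R'=S$ and $r=1$. Define
$$R=\{\tup{y}\mid\text{some }\tup{x}\in R'\text{ has }(x_i,y_i)\in\Theta\text{ for all }i\}.$$
This relation is subdirect and avoids $F^r$. To see that it is switchable, apply a guided polymorphism to tuples $\tup{y}$ with the given guides, and to their witnesses $\tup{x}$ with any constant guides. The second result is in $R'$ by steadiness. It is a witness for the first result because $\Theta$ is switchable.
\end{pf}

\subsection{A lower bound for propagation}

A \emph{propagator} for an instance consists of a finite set of \emph{atoms} and a set of \emph{rules} $\beta_1\wedge\cdots\wedge\beta_j\to\alpha$ over them, with $j\geq0$. The atoms include $\bot$ and an input atom $[a=b]$ for each $a\in A$ and $b\in B$. We require that $\bot$ is derivable from the input atoms of a partial assignment $\varphi$ if and only if $\varphi$ does not extend to a solution. The \emph{size} of a propagator is its number of atoms and rules. Its \emph{breadth} is the number of atoms that are the conclusion of some rule with at least two premises.

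\begin{lemma}\label{le:horn}
A repair of size $L$ with $n$ variables in total yields a propagator of size $O(L)$ and breadth at most $n|B|+1$.
\end{lemma}

\begin{pf}
Use an atom ``$b$ is deleted from $x$'' for each variable and value. The input $[a=b]$ deletes all other values from $a$, and deleting all values from a variable gives $\bot$. A clause deletes $b\notin C_i$ from $x_i$ once all of $C_j$ is deleted from $x_j$ for every $j\neq i$.

For each table, including the original constraints, use one more atom per tuple, saying that the tuple is dead. A tuple is dead when any one of its entries is deleted, so the rules concluding these atoms have one premise. A value is deleted from the variable in a given position when all tuples having that value in that position are dead. These rules derive $\bot$ exactly when AC rejects.
\end{pf}

Fix a factor $S$ with $d\geq2$ elements and finitely many subdirect switchable relations on it. A \emph{system} is an unsatisfiable set $G$ of constraints using these relations, on a set $V$ of variables ranging over $S$. We require that every variable occurs in a constraint and that no constraint repeats a variable.

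\begin{definition}
Let $1\leq k\leq t$. A \emph{$(k,t)$-layout} of a system $G$ has a finite set $K$ of \emph{coordinates} and a nonempty \emph{window} $I(v)\subseteq K$ for each $v\in V$. For each constraint $c$, the union $I(c)$ of the windows of its variables must have fewer than $k$ elements. Put $V(I)=\{v\mid I(v)\subseteq I\}$. For each $I\subseteq K$ with $|I|\leq2t$, the layout also has a nonempty set $H(I)$ of mappings $V(I)\to S$, such that:
\begin{itemize}
\item[(H1)] members of $H(I)$ satisfy all constraints whose variables lie in $V(I)$;
\item[(H2)] if $I'\subseteq I$, then members of $H(I)$ restrict to members of $H(I')$;
\item[(H3)] if $I'\subseteq I$ and $|I'|<k$, then members of $H(I')$ extend to members of $H(I)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:lift}
Let $G$ have a $(k,t)$-layout in which each coordinate lies in the windows of at most $D$ variables, and $|I(c)|\leq q$ for all $c$. Let $N\geq|K|$, and put
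$$p=t+\lceil k\log_2(2N^2d^D)\rceil,\qquad\lambda=(4tDpd)^D,\qquad
\kappa=\begin{cases}\lambda&\text{if }k=t,\\ t^k\lambda&\text{if }k<t.\end{cases}$$
If $N\geq2\kappa$, then there is a satisfiable instance of $\csp(\relb)$ of size $O(|G|N^q)$ for which every propagator has size at least $2^{t-1}$ or breadth at least $\frac12(N/\kappa)^k$.
\end{lemma}

\begin{pf}
A \emph{position} is a partial mapping $\rho$ from $K$ to $[N]$, viewed as a set of pairs. We write $V(\rho)$ and $H(\rho)$ for $V(\dom(\rho))$ and $H(\dom(\rho))$. Note that $|V(\rho)|\leq D|\rho|$.

\paragraph{The instance.}
For each $v\in V$ and each position $\rho$ with domain $I(v)$, create a \emph{host variable} $(v,\rho)$. For each constraint $c=R(v_1,\ldots,v_r)$ and each $\rho$ with domain $I(c)$, take a fresh copy of the instance of Lemma~\ref{le:gadget} for $R$, and identify its variable $x_i$ with $(v_i,\rho|_{I(v_i)})$. Call this copy $(c,\rho)$. Different copies have switches with disjoint domains, and the total size is as claimed.

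For $z\in[N]^K$, let $\varphi_z$ be the union of the switches of the copies $(c,z|_{I(c)})$. It does not extend to a solution, since $G$ is unsatisfiable.

For a mapping $\sigma$ from the host variables to $S$, let $\varphi_\sigma$ be the union of the switches of all copies whose relation is satisfied by $\sigma$. This assignment does extend to a solution: lift the values of $\sigma$ to $S_0$ and apply Lemma~\ref{le:gadget} to each copy. In particular, the instance is satisfiable.

Probabilities over $\sigma$ refer to the uniform distribution. For $|\rho|\leq2t$, write $\sigma\models\rho$ if the mapping $v\mapsto\sigma(v,\rho|_{I(v)})$ on $V(\rho)$ belongs to $H(\rho)$. By (H2), this property passes to subsets of $\rho$. Also, $\Pr[\sigma\models\rho]\geq d^{-D|\rho|}$.

A random position $\tau\supseteq\rho$ is \emph{$\gamma$-spread over $\rho$} if $\Pr[Y\subseteq\tau\setminus\rho]\leq\gamma^{-|Y|}$ for all sets $Y$ of pairs.

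\begin{observation}\label{obs:dense}
If $\mathcal{Z}\subseteq[N]^K$ has density greater than $(\kappa/N)^j$, then there is a position $\rho$ with $|\rho|<j$ such that $\mathcal{Z}_\rho=\{z\in\mathcal{Z}\mid\rho\subseteq z\}$ is nonempty and its uniformly random element is $\kappa$-spread over $\rho$.
\end{observation}

To see this, take $\rho$ maximal subject to $|\mathcal{Z}_\rho|\geq\kappa^{-|\rho|}|\mathcal{Z}|$. Maximality gives spreadness. Since $|\mathcal{Z}_\rho|\leq N^{|K|-|\rho|}$, the density of $\mathcal{Z}$ is at most $(\kappa/N)^{|\rho|}$, so $|\rho|<j$.

\begin{observation}\label{obs:spread}
Let $|\rho|<k$, and let $\tau$ be $\lambda$-spread over $\rho$, with $|\tau|\leq2t$ always. The probability that $\sigma\models\rho$, while $\sigma\models\tau$ fails for every possible value of $\tau$, is at most $2^{-p}$.
\end{observation}

\begin{pf}[ (Observation~\ref{obs:spread})]
Fix the values of the host variables $(v,\rho|_{I(v)})$, for $v\in V(\rho)$, in any way that gives $\sigma\models\rho$. For each possible $\tau$, extend these values to a member of $H(\tau)$ using (H3). Record the new values as a set $E_\tau$ of pairs (host variable, value), with one pair for each $v\in V(\tau)\setminus V(\rho)$. If $\sigma$ contains $E_\tau$, then $\sigma\models\tau$. Put $n=2tD$, so that $|E_\tau|\leq n$.

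Each such $v$ has a coordinate of its window outside $\dom(\rho)$. Hence the event $E\subseteq E_\tau$, if possible at all, prescribes at least $|E|/D$ pairs of $\tau\setminus\rho$. Therefore
$$\Pr[E\subseteq E_\tau]\leq\lambda^{-|E|/D}=(2npd)^{-|E|}.$$

Let $W$ contain each pair (unfixed host variable, value) independently with probability $1/(pd)$. Put $X=\mathbb{E}_\tau\big[(pd)^{|E_\tau|}\mathbf{1}_{E_\tau\subseteq W}\big]$. Then $\mathbb{E}X=1$. With $\tau'$ an independent copy of $\tau$,
$$\mathbb{E}X^2=\mathbb{E}_{\tau,\tau'}(pd)^{|E_\tau\cap E_{\tau'}|}
\leq\mathbb{E}_\tau\sum_{E\subseteq E_\tau}(pd)^{|E|}\Pr[E\subseteq E_{\tau'}]
\leq\Big(1+\frac1{2n}\Big)^{n}<2.$$
By the Cauchy--Schwarz inequality, $W$ contains some $E_\tau$ with probability at least $1/2$. The union $W'$ of $p$ independent copies of $W$ thus contains some $E_\tau$ with probability at least $1-2^{-p}$. It contains each pair independently with probability at most $1/d$.

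Finally, for one host variable $x$ at a time, replace the pairs of $W'$ at $x$ by a single pair with a uniformly random value. This cannot decrease the probability of containing some $E_\tau$. Indeed, condition on all pairs at other variables, and suppose that they do not already contain an $E_\tau$. Each $E_\tau$ has at most one pair at $x$, so success means that one of $j$ particular pairs at $x$ is present, for some $j$. This has probability at most $j/d$ before the replacement and exactly $j/d$ after it. When all replacements are made, the set is distributed as the unfixed part of $\sigma$.
\end{pf}

\paragraph{Reasons.}
Suppose that some propagator has size less than $2^{t-1}$ and breadth less than $\frac12(N/\kappa)^k$. For an atom $\alpha$ and a position $\rho$ with $|\rho|<k$, let
$$\mathrm{Fail}(\alpha,\rho)=\{\sigma\mid\sigma\models\rho\text{ and }\alpha\text{ is not derivable from }\varphi_\sigma\}.$$
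Start with the set $\Sigma$ of all $\sigma$. As long as some set $\Sigma\cap\mathrm{Fail}(\alpha,\rho)$ is nonempty and has probability at most $2^{-p}$, remove it from $\Sigma$. Each pair $(\alpha,\rho)$ is used at most once, so the total probability removed is less than $2^t(2N^2)^k2^{-p}\leq d^{-Dk}$. Fix the final $\Sigma$.

Call $\rho$ a \emph{reason} for $\alpha$ if $|\rho|<k$ and $\Sigma\cap\mathrm{Fail}(\alpha,\rho)=\emptyset$. A position \emph{supports} $\alpha$ if it contains a reason for $\alpha$. The atom $\bot$ has no reason: it is not derivable from any $\varphi_\sigma$, so $\mathrm{Fail}(\bot,\rho)$ has probability at least $d^{-Dk}$.

\begin{observation}\label{obs:reason}
Let $\rho$ and $\tau$ be as in Observation~\ref{obs:spread}. Suppose that each possible $\tau$ supports $\alpha$, or supports all premises of some rule with conclusion $\alpha$. Then $\rho$ is a reason for $\alpha$.
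\end{observation}

Indeed, if $\sigma\in\Sigma$ and $\sigma\models\tau$ for some possible $\tau$, then $\alpha$ is derivable from $\varphi_\sigma$. By Observation~\ref{obs:spread}, the set $\Sigma\cap\mathrm{Fail}(\alpha,\rho)$ has probability at most $2^{-p}$. By the construction of $\Sigma$, it is empty.

\paragraph{Two exceptional sets.}
Call $z\in[N]^K$ \emph{wide} for a rule if $z$ supports all its premises, but no subset of $z$ with fewer than $t$ elements does. We claim that the set $\mathcal{Z}$ of such $z$ has density at most $(\kappa/N)^t$.

Otherwise Observation~\ref{obs:dense} gives $\rho$ with $|\rho|<t$. Let $\beta$ be a premise, choose a reason $\rho_z\subseteq z$ for $\beta$ for each $z\in\mathcal{Z}_\rho$, and let $z$ be uniform in $\mathcal{Z}_\rho$.
\begin{itemize}
\item If $k=t$, then $\rho\cup\rho_z$ is $\lambda$-spread over $\rho$. By Observation~\ref{obs:reason}, $\rho$ is a reason for $\beta$.
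\item If $k<t$, then $\rho_z\cap\rho$ takes at most $t^k$ values. Condition on the most likely value $\rho_0$, which has fewer than $k$ elements. Now $\rho_z\setminus\rho_0\subseteq z\setminus\rho$, and conditioning increases probabilities by a factor of at most $t^k$. Thus $\rho_z$ is $\lambda$-spread over $\rho_0$. By Observation~\ref{obs:reason}, $\rho_0$ is a reason for $\beta$.
\end{itemize}
So $\rho$ supports every premise, although the members of $\mathcal{Z}_\rho$ are wide. This contradiction proves the claim.

Call $z$ \emph{bad} for an atom $\alpha$ if $z$ does not support $\alpha$, but some $\tau_z\subseteq z$ with $|\tau_z|<t$ supports all premises of a rule with conclusion $\alpha$. The set $\mathcal{Z}$ of such $z$ has density at most $(\kappa/N)^k$. For otherwise Observation~\ref{obs:dense} gives $\rho$ with $|\rho|<k$, and $\rho\cup\tau_z$ is $\lambda$-spread over $\rho$ for uniform $z\in\mathcal{Z}_\rho$. By Observation~\ref{obs:reason}, $\rho$ is a reason for $\alpha$, so the members of $\mathcal{Z}_\rho$ are not bad.

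\paragraph{Conclusion.}
Since $(\kappa/N)^t\leq2^{-t}$, the assumed bounds on size and breadth leave some $z$ that is wide for no rule and bad for no atom counted in the breadth. The set of atoms supported by $z$ is then closed under the rules with at least two premises. It is closed under the other rules too: a reason for the only premise is a reason for the conclusion, and the empty position is a reason for the conclusion of a rule without premises.

By (H1), $z|_{I(c)}$ is a reason for each input atom of the switch of $(c,z|_{I(c)})$. Hence $z$ supports every atom derivable from $\varphi_z$, including $\bot$. But $\bot$ has no reason, a contradiction.
\end{pf}

\subsection{The hard instances}

\begin{pf}[ (Theorem~\ref{thm:lower})]
We may assume that $\epsilon<1$. There are two cases.

\paragraph{There is no affine factor.}
Take a simple irreducible factor $S$, and take $\Theta$, $\Omega$, $R\subseteq S^r$ and $F$ from Lemma~\ref{le:triple}. Fix $w\geq2$ with $(2w-1)/(w+2)>2-\epsilon$. Put $k=2w$ and let $t\geq k$.

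The system $G$ has variables $v_{i,j}$ for $i\in[r]$ and $j\in\mathbb{Z}_{4t}$, and the constraints
$$\Theta(v_{i,j},v_{i,j+1})\quad(0\leq j<4t-1),\qquad\Omega(v_{i,4t-1},v_{i,0}),\qquad R(v_{1,0},\ldots,v_{r,0}).$$
Thus it consists of $r$ cycles joined by one central constraint. Since $\Theta\circ\Omega=\Omega$, the $i$th cycle forces $v_{i,0}$ into $F$. So $G$ is unsatisfiable.

We introduce coordinates $c_{i,j}$ with the same indices. For $0\leq j<w$ we identify $c_{1,j},\ldots,c_{r,j}$, and call these $w$ coordinates \emph{shared}. All other coordinates are distinct. Put
$$I(v_{i,j})=\{c_{i,j},\ldots,c_{i,j+w-1}\}.$$
We can take $D=rw$ and $q=w+1<k$. Let $U=\{v_{i,j}\mid -w<j<w\}$ be the set of variables whose window contains a shared coordinate.

For $X\subseteq V$, let $G[X]$ have the variables $X$ and the constraints of $G$ that lie within $X$. For $|I|\leq2t$, let $H(I)$ consist of the restrictions to $V(I)$ of the solutions of $G[V(I)\cup U]$. The set $V(I)\cup U$ contains at most $2t+2w-1<4t$ variables of each cycle, so this subsystem is a forest. Its relations are subdirect. Hence it has a solution, and every solution of a connected induced subsystem extends to a solution of the whole forest, one constraint at a time. In particular, $H(I)$ is nonempty. Conditions (H1) and (H2) are immediate.

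For (H3), let $I'\subseteq I$ with $|I'|<2w$. Any two windows contained in $I'$ intersect. If $V(I')$ meets two different cycles, then each of its windows meets a window from another cycle, and so contains a shared coordinate. In that case, and also when $V(I')$ is empty, we have $V(I')\subseteq U$. A member of $H(I')$ then comes from a solution of the connected subsystem $G[U]$, and this solution extends.

Otherwise $V(I')$ lies on one cycle. The union of two intersecting windows on this cycle contains every window between them, so $G[V(I')]$ is connected. Again the members of $H(I')$ extend. We have obtained a $(k,t)$-layout.

Now take $N=\lfloor m^{1/(w+2)}\rfloor$ and $t=\lfloor N^\eta\rfloor$, where $\eta=1/(4w(2w+2D))$. In Lemma~\ref{le:lift} we have $p=O(t)$ and $\kappa=O(t^{2w+2D})=O(N^{1/(4w)})$. For large $m$, the hypotheses of that lemma hold and $\kappa\leq N^{1/(2w)}$. The resulting instance has size $O(tN^{w+1})$, which is at most $m$. Every propagator for it has size at least $2^{t-1}$ or breadth at least $\frac12N^{2w-1}$.

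By Lemma~\ref{le:horn}, every repair has size at least a constant times $2^t$, or has at least
$$\frac{\frac12N^{2w-1}-1}{|B|}-m$$
auxiliary variables. For large $m$ the latter number exceeds $m^{2-\epsilon}$. Any $\delta$ with $0<\delta<\eta/(w+2)$ gives the theorem.

\paragraph{There is an affine factor.}
Let $S$ be affine. The identity $f(x,\ldots,x;\tup{y})=x$ forces the coefficients of the guides to vanish on $S$, and those of the main arguments to sum to the identity. So every relation $\pm x\pm y\pm z=c$ on $S$ is switchable. These relations are also subdirect.

We use the usual Tseitin construction. Take a connected simple cubic graph with $O(t)$ vertices in which deleting any set of at most $2t$ edges leaves a component with more than half of the vertices, called the \emph{large} component. A cubic graph with edge expansion $\gamma>0$ and more than $4t/\gamma$ vertices has this property, so cubic expanders provide such graphs.

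Orient the edges and take them as variables. At each vertex, require the incoming sum minus the outgoing sum to be $0$, except at one vertex where it must be a fixed nonzero element. Adding the equations shows that this system is unsatisfiable.

Let $K$ be the set of edges, let $I(v)=\{v\}$, and let $k=t\geq4$. Thus $D=1$ and $q=3$. Let $H(I)$ consist of the restrictions to $I$ of those assignments that violate exactly one equation, located in the large component left by deleting $I$. Solving along a spanning tree shows that $H(I)$ is nonempty.

Condition (H1) holds because a vertex with all its edges in $I$ becomes isolated. Condition (H2) holds because the large component for $I$ lies inside the one for $I'\subseteq I$. For (H3), move the violation into the large component for $I$ by changing values along a path that avoids $I'$.

Take $N=\lfloor m^{1/4}\rfloor$ and $t=\lfloor N^{1/3}\rfloor$. Then $\kappa=O(t^2\log N)$, so Lemma~\ref{le:lift} applies for large $m$ and gives an instance of size $O(tN^3)$, which is at most $m$. Since breadth is at most size and $k=t$, every propagator has size at least $2^{t-1}$. By Lemma~\ref{le:horn}, every repair has size at least $2^{m^{1/13}}$ for large $m$.
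\end{pf}

We close by showing that the exponent $2$ cannot be raised. This is a direct translation of Kozik's theorem into clauses.

\begin{prop}
If $\csp(\relb^c)$ has bounded width, then every instance of size $m$ has a repair of size $O(m^2)$.
\end{prop}

\begin{pf}
The case $|B|=1$ is trivial. Otherwise, we describe by rules the run of SAC on the instance with a partial assignment imposed as constants. Use global atoms ``$b$ is deleted from $a$'', connected to the inputs and to $\bot$ as in Lemma~\ref{le:horn}. For each pair $(a,b)$, add a private copy of the $O(m)$ rules for AC. This copy imports all global deletions and deletes the values other than $b$ from $a$. If it rejects, it deletes $b$ from $a$ globally. By Theorem~\ref{thm:kozik}, we obtain a propagator. It has $O(m^2)$ rules, each of bounded length.

Make each non-input atom an auxiliary variable, regarded as true when it takes a fixed value of $B$. Write the rules as clauses, and add a clause saying that $\bot$ is false. Every solution extends, by making exactly the derivable atoms true. Since AC reproduces all derivations, this extension is a repair.
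\end{pf}

\section{Discussion}

We have determined the finite languages for which added tables and clauses of size $2^{m^{o(1)}}$ can make look-ahead arc consistency succeed on all satisfiable instances. For these languages, deleting values is enough, and the values to delete are those found by singleton arc consistency. Stronger consistency methods or polynomially many learned clauses may help on particular instances, but they do not enlarge this class of languages. Nor do $O(m^{2-\epsilon})$ auxiliary variables.

As in the definition of LAAC, we required success for every choice of variables and values. We leave open what happens when the first phase may also prescribe the order of the variables, while the values are still chosen arbitrarily. Which languages then admit small extensions, and is there again a single preprocessing method that handles all of them?

\end{document}
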